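# Limits of the Nonergodic Rate of an Extrapolated Distributed Gradient-based Algorithm on a Fixed Problem with Coupled Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Lin state that the squared Karush–Kuhn–Tucker (KKT) error of their distributed gradient-based algorithm is $o(1/k)$ for smooth convex costs, convex local sets and $m$ coupled equality constraints. This rate is valid once a standard extrapolation is added and the step size is restricted accordingly. We study how far it can then be improved on one fixed, finite-dimensional problem. No faster rate holds at all iterations, even for $m=1$. However, the error cannot stay close to $1/k$. For $m\ge4$, let $\beta_m$ be the positive root of
$$\beta+\frac{(m-1)^{m-1}}{m^m}\beta^m=2 .$$
For every $b<\beta_m$, on every problem and connected network, the squared error falls below $k^{-b}$ infinitely often. For every $b>\beta_m$, we construct a problem with linear costs and $2m+2$ variables per agent on which it eventually stays above $k^{-b}$. For $m\le3$, we place the corresponding threshold between $3/2$ and $2^{m/(2m-1)}$.

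## 1 Introduction

Resource allocation and economic dispatch require a group of agents to minimize their total cost while meeting a few shared balance equations. Single-loop algorithms suit these problems, since each iteration needs only a gradient, a projection and an exchange with neighbors. Their performance is usually measured by the KKT error of the current iterate.

Refs. [2] and [3] developed such algorithms from the dual consensus problem. Ref. [1] proposed the Distributed Gradient-based Algorithm (DGA) and stated that its squared KKT error is $o(1/k)$, compared with $O(1/k)$ in [3]. That statement needs a repair, explained in Section 3. The repaired algorithm, which we call extrapolated DGA, belongs to the primal–dual family of [4–6].

Two kinds of lower bounds are known for this family and for the related proximal point method. Refs. [7] and [8] show that the order $1/k$ is tight in the worst case. Their instances must change with $k$, because each fixed instance has error $o(1/k)$. The closest work is Ref. [9]. For every $b>1$, it gives one Douglas–Rachford trajectory whose squared residual stays above a multiple of $k^{-b}$. That example is infinite-dimensional and uses infinitely many rotating planes.

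Neither kind of bound says what happens on a fixed problem with finitely many constraints, which is the setting of [1]. There, a slow trajectory has to reuse the same multiplier directions again and again. We show that convexity allows this reuse, and we determine how often it can occur. Our contributions are the following.

1. The rate $o(1/k)$ of extrapolated DGA cannot be replaced by $O(\varepsilon_k/k)$ for any given $\varepsilon_k\to0$. One coupled constraint, four variables per agent and linear costs suffice (Theorem 7).
2. On every instance, the squared error is $o(k^{-b})$ along a subsequence for each $b<\beta_m$. The number $\beta_m>1$ depends only on $m$, and not on the network or the local dimension (Theorem 5).
3. For $m\ge4$ the exponent $\beta_m$ is exact. For each $b>\beta_m$, there is an instance whose squared error is at least $k^{-b}$ for all large $k$ (Theorem 9).

These lower bounds concern the algorithm studied here, and not all first-order methods. Since a single agent is allowed, the results also apply to the centralized method of [5, 6] for linearly constrained problems. To our knowledge, they are new in that case too.

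Our examples prescribe a trajectory and then fit a convex set to it, in the spirit of convex interpolation [10, 11]. The distinction between bounds at all times and bounds at infinitely many times parallels that between uniform and ordinary exponents in Diophantine approximation [12], where determinant arguments are also used.

Section 2 states the problem, and Section 3 presents the algorithm. Section 4 proves the upper bounds. Section 5 constructs the examples, and Section 6 concludes.

**Notation:** We write $\mathcal P_X$ for the projection onto $X$ and $N_X$ for its normal cone. For any sequence, $\Delta z^k=z^k-z^{k-1}$. We set $\langle z,z'\rangle_\Omega=z^{\rm T}\Omega z'$, with associated norm $\|\cdot\|_\Omega$, and write $W^\dagger$ for the pseudoinverse of $W$. Positive constants $c$ and $C$ may change from line to line. They may depend on the instance and the parameters, but never on iteration indices, lags or the index of a burst.

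## 2 Problem Formulation

### 2.1 Optimization Problem

As in [1], consider
$$\min_{x\in X}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=\sum_{i=1}^nd_i,\tag{1}$$
where $x_i\in\mathbb R^p$, $A_i\in\mathbb R^{m\times p}$, $d_i\in\mathbb R^m$ and $X=X_1\times\dots\times X_n$. Let $A=\operatorname{diag}(A_1,\dots,A_n)$, and let $d$ stack the $d_i$.

**Assumption 1.** Each $X_i$ is closed and convex. Each $f_i$ is convex and has an $l_f$-Lipschitz gradient, where $l_f>0$.

**Assumption 2.** Problem (1) has a solution, and it has a feasible point in the relative interior of $X$.

### 2.2 Communication Model

The agents communicate over a connected, undirected, weighted graph with Laplacian $\mathcal L$. Let $W=\mathcal L\otimes I_m$, and let $\Pi$ be the orthogonal projection onto $\operatorname{range}W$. The consensus space $\ker W$ has dimension $m$.

Agent $i$ keeps a multiplier estimate $y_i\in\mathbb R^m$. For $k\ge1$, the squared KKT error is
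$$E_k=\Big\|\sum_{i=1}^n(A_ix_i^k-d_i)\Big\|^2+\operatorname{dist}\big(0,\nabla f(x^k)+A^{\rm T}y^k+N_X(x^k)\big)^2+\|Wy^k\|^2 .$$

## 3 Algorithm Development

Extrapolated DGA starts from $\lambda^0\in\operatorname{range}W$ and iterates
$$\begin{aligned}
x^{k+1}&=\mathcal P_X\big(x^k-\alpha(\nabla f(x^k)+A^{\rm T}y^k)\big),\\
y^{k+1}&=y^k+\tfrac1\eta\big(A(2x^{k+1}-x^k)-d+\lambda^k-\rho Wy^k\big),\\
\lambda^{k+1}&=\lambda^k-\rho Wy^{k+1}.
\end{aligned}\tag{2}$$
DGA itself has $x^{k+1}$ in place of $2x^{k+1}-x^k$.

Some such change is necessary. Take identical scalar agents with $f_i=0$, $X_i=\mathbb R$, $A_i=\sigma$, $d_i=0$, $\lambda^0=0$ and equal initial states. DGA becomes
$$x^+=x-\alpha\sigma y,\qquad y^+=y+\sigma x^+/\eta .$$
For small $\sigma>0$ its eigenvalues are nonreal and have modulus one, so the error need not vanish. This is the known failure of the Arrow–Hurwicz method [13], and it contradicts [1, Theorem 3] as stated. The proof there applies a three-point identity to a nonsymmetric matrix. Extrapolation makes the corresponding matrix symmetric.

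Throughout, the positive parameters satisfy
$$\rho\|W\|<\eta,\qquad \frac1\alpha\ge l_f+\frac{\|A\|^2}{\eta-\rho\|W\|}.\tag{3}$$
Let $h=(x,y,\lambda)\in\mathcal H=\mathbb R^{np}\times\mathbb R^{nm}\times\operatorname{range}W$, and define
$$\Omega=\begin{bmatrix}I/\alpha&-A^{\rm T}&0\\-A&\eta I-\rho W&0\\0&0&W^\dagger/\rho\end{bmatrix},\qquad s_k=\|\Delta h^k\|_\Omega .$$
By (3), $\Omega$ is positive definite on $\mathcal H$ and $\|h\|_\Omega^2\ge l_f\|x\|^2$. Rearranging (2) gives $-\Omega\Delta h^k=(P_x^k,-Q^k,P_\lambda^k)$, where
$$P_x^k\in\nabla f(x^{k-1})+N_X(x^k)+A^{\rm T}y^k,\qquad Q^k=Ax^k-d+\lambda^k,\qquad P^k_\lambda=\Pi y^k .\tag{4}$$
The fixed points of (2) are thus the KKT points of (1), with $y^*\in\ker W$ and $\lambda^*=d-Ax^*$. Assumption 2 ensures that one exists.

## 4 Convergence Analysis

In this section, Assumptions 1 and 2 and condition (3) hold, and $h^k$ is generated by (2).

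### 4.1 The Rate at All Iterations

The first lemma is standard [5, 6, 9]. We include its proof for completeness.

**Lemma 1.** The sequence $h^k$ converges to a fixed point $h^*$. Both $\|h^k-h^*\|_\Omega$ and $s_k$ are nonincreasing, and $E_k\le Cs_k^2=o(1/k)$. Moreover, for all integers $T,H\ge1$,
$$\sum_{k>T}\|\Delta h^{k+H}-\Delta h^k\|_\Omega^2\le2H^2s_T^2 .\tag{5}$$

**Proof.** Let $\tilde h^k$ be another trajectory. Put $e^k=h^k-\tilde h^k$ and $g=\nabla f(x^{k-1})-\nabla f(\tilde x^{k-1})$. By (4), monotonicity of $N_X$ and cocoercivity of $\nabla f$,
$$\langle\Delta e^k,e^k\rangle_\Omega\le-\langle g,e_x^k\rangle\le-\frac{\|g\|^2}{l_f}-\langle g,\Delta e^k_x\rangle\le\frac14\|\Delta e^k\|_\Omega^2 .$$
Hence $\|e^k\|_\Omega^2\le\|e^{k-1}\|_\Omega^2-\frac12\|\Delta e^k\|_\Omega^2$.

Taking $\tilde h^k=h^{k+1}$ shows that $s_k$ is nonincreasing. Taking $\tilde h^k=h^{k+H}$ then gives (5). Taking a constant trajectory shows that the distance to each fixed point is nonincreasing and that $\sum s_k^2<\infty$. Therefore $s_k^2=o(1/k)$, every cluster point is fixed, and $h^k$ converges. Finally, (4) gives $E_k\le Cs_k^2$. ∎

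### 4.2 The Rate along a Subsequence

For $m\ge3$, let $\beta_m$ be the positive root of
$$\beta+c_m\beta^m=2,\qquad c_m=\frac{(m-1)^{m-1}}{m^m}.\tag{6}$$
Then $\beta_3=3/2$, and we set $\beta_1=\beta_2=3/2$. For $m\ge4$ we have $1<\beta_m<3/2$. This follows by evaluating (6) at $1$ and $3/2$, using $c_m\ge1/(em)$ when $m\ge5$. For example,
$$\beta_4\approx1.486,\qquad\beta_{10}\approx1.330,\qquad\beta_{100}\approx1.057,$$
and $\beta_m=1+(\ln m+1+o(1))/m$.

The next lemma shows that certain inner products along the trajectory are, on average, close to a matrix of rank at most $m$. Call an array $(M_{kj})_{k,j\ge1}$ *negligible* if
$$\sum_{k\in I}\sum_{j\in J}|M_{kj}|\le C(|I|+|J|)\quad\text{for all finite integer intervals }I,J .$$
Sums and transposes of negligible arrays are negligible. Differencing in one index, at any lag, at most doubles $C$. Put
$$P^k=(P_x^k,P_\lambda^k),\quad z^k=(x^k-x^*,\lambda^k-\lambda^*),\quad\bar y^k=(I-\Pi)y^k-y^*,\quad G_{kj}=\langle\bar y^k,Q^j\rangle .$$
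Note that $\bar y^k\in\ker W$.

**Lemma 2.** The arrays
$$\langle P^k,z^j\rangle-G_{kj}\qquad\text{and}\qquad\langle\Delta h^k,h^j-h^*\rangle_\Omega+G_{kj}-G_{jk}$$
are negligible.

**Proof.** The function $\phi(x)=f(x)-f(x^*)+\langle y^*,A(x-x^*)\rangle$ is nonnegative on $X$. By (4),
$$g^k:=P_x^k-A^{\rm T}(y^k-y^*)\in\nabla\phi(x^{k-1})+N_X(x^k).$$
Convexity and smoothness give
$$\phi(x)\ge\phi(x^k)+\langle g^k,x-x^k\rangle-\tfrac12s_k^2,\qquad x\in X.\tag{7}$$
Define
$$M_{kj}=\langle g^k,x^j-x^*\rangle=\langle P^k,z^j\rangle-\langle y^k-y^*,Q^j\rangle .$$
The numbers
$$e_k:=M_{kk}+\tfrac12s_k^2=\tfrac12\|h^{k-1}-h^*\|_\Omega^2-\tfrac12\|h^k-h^*\|_\Omega^2$$
are nonnegative and summable. Setting $x=x^*$ in (7) gives $\phi(x^k)\le e_k$. Setting $x=x^j$ then gives $M_{kj}\le e_k+e_j$. Consequently,
$$|M_{kj}|\le2(e_k+e_j)-M_{kj}.$$
The sums of $P^k$ and of $Q^j$ over intervals telescope, so they are uniformly bounded. Hence $\big|\sum_{I\times J}M_{kj}\big|\le C(|I|+|J|)$, and $M$ is negligible.

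The array $\langle y^k-y^*,Q^j\rangle-G_{kj}=\langle P_\lambda^k,Q^j\rangle$ is bounded in absolute value by $C(s_k^2+s_j^2)$, so it is negligible too. This proves the first claim. The second follows from the identity
$$-\langle\Delta h^k,h^j-h^*\rangle_\Omega=\langle P^k,z^j\rangle-\langle y^j-y^*,Q^k\rangle .\qquad∎$$

A bounded trajectory that keeps taking large steps must oscillate. The next lemma finds a time scale $H$ of this oscillation and shows that it is visible in the consensus multiplier. Write $D_Hz^k=z^{k+H}-z^k$ for any sequence.

**Lemma 3.** Suppose that $s_k\ge ck^{-a}$ for all $k$, where $1/2<a<3/4$. As $\Theta\to\infty$, there are integers $T,H$ with
$$T=\Theta^{1+o(1)},\qquad\Theta^{1/2-o(1)}\le H\le\Theta^{a+o(1)},$$
such that at least a fraction $\Theta^{-o(1)}$ of the pairs $(k,j)\in[T,3T)^2$ satisfy
$$|\langle D_H\bar y^k,D_HQ^j\rangle|\ge\Theta^{-o(1)}Hs_T^2 .\tag{8}$$

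**Proof.** Consider $T=2^i\lceil\Theta\rceil$ for $0\le i<\sqrt{\ln\Theta}$. The product of the ratios $s_{2T}/s_T$ is at least $\Theta^{-a-o(1)}$. One of these $T$ therefore satisfies $s_{2T}\ge\Theta^{-o(1)}s_T$, and we fix it.

Define
$$B_k^H=\frac{D_Hh^{k+H}-D_Hh^k}{H}=\frac1H\sum_{i=1}^HD_H\Delta h^{k+i}.\tag{9}$$
Let $\bar H$ be the largest power of two not exceeding $T$. Telescoping gives
$$\Delta h^{k+1}=\frac{h^{k+2\bar H}-h^k}{2\bar H}-\frac12\sum_{H=1,2,4,\dots,\bar H}B_k^H .$$
For $k\in[T,2T)$, the left side has norm at least $s_{2T}$, while the first term on the right is $O(1/T)=o(s_{2T})$. So for some $H\le T$, the mean of $\|B_k^H\|_\Omega$ over $[T,2T)$ is at least $\Theta^{-o(1)}s_T$. Fix this $H$ and write $B_k=B_k^H$.

Since $\|B_k\|_\Omega\le C/H$, we have $H\le\Theta^{a+o(1)}$. By (5), (9) and Jensen's inequality,
$$\sum_{T\le k<2T}\|B_k\|_\Omega^2\le2H^2s_T^2 .$$
Hence $H\ge\Theta^{1/2-o(1)}$.

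The Gram matrix of the $B_k$ has rank at most $\dim\mathcal H$, so
$$\sum_{k,j}\langle B_k,B_j\rangle_\Omega^2\ge\frac1{\dim\mathcal H}\Big(\sum_k\|B_k\|_\Omega^2\Big)^2 .$$
Also $\|B_k\|_\Omega\le2s_T$. The mean of $|\langle B_k,B_j\rangle_\Omega|$ is therefore at least $\Theta^{-o(1)}s_T^2$. Expand $B_k$ by the second expression in (9) and $B_j$ by the first. It follows that the mean of $|\langle D_H\Delta h^k,D_Hh^j\rangle_\Omega|$ over $[T,3T)^2$ is at least $\Theta^{-o(1)}Hs_T^2$.

By Lemma 2, this inner product equals
$$\langle D_H\bar y^j,D_HQ^k\rangle-\langle D_H\bar y^k,D_HQ^j\rangle$$
up to an error with mean absolute value $O(1/T)$. Since $a<3/4$, this error is smaller than $Hs_T^2\ge\Theta^{1/2-2a-o(1)}$ by a power of $\Theta$. Thus the left side of (8) has mean at least $\Theta^{-o(1)}Hs_T^2$. It never exceeds $CHs_T^2$, and the claim follows. ∎

We also need a covering lemma. In its application, $\tau$ is the logarithm of the iteration count and $\psi(\tau)$ is the logarithm of the time scale.

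**Lemma 4.** Let $1<b<\beta_m$ and $a=b/2$. Let $\psi$ be a function on the positive rationals with $\tau/2\le\psi(\tau)\le a\tau$. Then there are $\tau_0,\dots,\tau_m$ with $\psi(\tau_0)<\dots<\psi(\tau_m)$ and
$$a\tau_i-\psi(\tau_i)<(1-a)\tau_l\quad\text{for all }i,l.\tag{10}$$

**Proof.** The maximum of $q^{m-1}(b-q)$ over $q\ge0$ is $c_mb^m$ when $m\ge3$. Hence $q^{m-1}(b-q)<2-b$ on $[1,b]$. For $m<3$, the same inequality follows from the case $m=3$. By compactness, there is $m'>m$ with
$$\frac{(2-b)q}{b-q}\ge q^{m'},\qquad1\le q<b.\tag{11}$$

Let $J(\tau)=\big(a\tau-\psi(\tau),(1-a)\tau\big)$. This interval contains $\big((a-\frac12)\tau,(1-a)\tau\big)$. Its length in the measure $dt/t$ is therefore bounded below by a positive constant.

For each value $v$ of $\psi$, call the connected components of $\bigcup_{\psi(\tau)=v}J(\tau)$ *cells*. Cells with different $v$ are counted separately. If a point lies in $m+1$ cells, then these have distinct values $v$, and (10) follows. Suppose instead that every point lies in at most $m$ cells.

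For a cell, let $\tau_-$ and $\tau_+$ be the infimum and supremum of the $\tau$ contributing to it. The cell is $\big(a\tau_--v,(1-a)\tau_+\big)$, and $\tau_+\le2v\le b\tau_-$. If its left endpoint is positive, then (11) with $q=\tau_+/\tau_-$ bounds its logarithmic length:
$$\ln\frac{(1-a)\tau_+}{a\tau_--v}\ge\ln\frac{(2-b)q}{b-q}\ge m'\ln\frac{\tau_+}{\tau_-}.\tag{12}$$

At most $m$ cells contain the point $1$, and cells contained in $(0,1)$ have $\tau_+\le1/(1-a)$. So there is $M_0$ such that every cell with $\tau_+\ge M_0$ lies in $(1,\infty)$.

For $M>M_0$, consider the cells for which $[\tau_-,\tau_+]$ meets $[M_0,M]$. They lie in $(1,bM)$, so their logarithmic lengths sum to at most $m\ln(bM)$. In particular, there are finitely many of them. Their closed intervals $[\tau_-,\tau_+]$ cover the rationals in $[M_0,M]$, and hence all of $[M_0,M]$. By (12),
$$m'\ln(M/M_0)\le m\ln(bM).$$
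This is false for large $M$. ∎

**Theorem 5.** Let Assumptions 1 and 2 and condition (3) hold. Then every trajectory of (2) satisfies
$$\liminf_{k\to\infty}k^bs_k^2=\liminf_{k\to\infty}k^bE_k=0\quad\text{for every }b<\beta_m .$$

**Proof.** We may assume $b>1$. Put $a=b/2$. If the claim fails, Lemma 1 gives $s_k\ge ck^{-a}$ for all $k$.

For each positive rational $\tau$, apply Lemma 3 with $\Theta=N^\tau$. By a diagonal argument, there is a sequence $N\to\infty$ along which $\ln H/\ln N$ converges for every such $\tau$. Its limit $\psi(\tau)$ lies in $[\tau/2,a\tau]$.

Take $\tau_0,\dots,\tau_m$ from Lemma 4. Let $T_i,H_i$ be the corresponding integers, and put $\bar s_i=s_{T_i}$. By (10), there is $\epsilon>0$ such that, for large $N$,
$$T_l\bar s_l\,H_i\bar s_i\ge N^{2\epsilon}\ \text{ for all }i,l,\qquad H_l/H_i\le N^{-\epsilon}\ \text{ for }l<i.\tag{13}$$

Choose all $k_i,j_i$ independently and uniformly from the integers in $[T_i,3T_i)$, and form the matrix
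$$K_{il}=\frac{\langle D_{H_i}\bar y^{k_i},D_{H_l}Q^{j_l}\rangle}{H_i\bar s_i\bar s_l},\qquad0\le i,l\le m .$$
Its entries are bounded by a constant. It is singular, because the $m+1$ vectors $D_{H_i}\bar y^{k_i}$ lie in $\ker W$.

By Lemma 3, with probability at least $N^{-o(1)}$, all diagonal entries have absolute value at least $N^{-o(1)}$. By Lemma 2 and Markov's inequality, with probability at least $1-CN^{-\epsilon}$, the numerator of every $K_{il}$ differs from
$$\langle D_{H_i}P^{k_i},D_{H_l}z^{j_l}\rangle$$
by at most $N^\epsilon(1/T_i+1/T_l)$. For large $N$, some choice of indices has both properties.

The last inner product is at most $C\bar s_iH_l\bar s_l$ in absolute value. For $l<i$, (13) therefore gives
$$|K_{il}|\le C\frac{H_l}{H_i}+\frac{N^\epsilon}{T_i\bar s_iH_l\bar s_l}+\frac{N^\epsilon}{T_l\bar s_lH_i\bar s_i}\le CN^{-\epsilon},$$
where the middle term uses $H_i\ge H_l$. Every permutation other than the identity meets an entry below the diagonal. Hence
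$$|\det K|\ge N^{-o(1)}-CN^{-\epsilon}>0,$$
a contradiction. ∎

## 5 Worst-Case Examples

Fix any connected network and any $\alpha,\eta,\rho>0$ with $\rho\|W\|<\eta$. Choose $\sigma>0$ with $2\alpha\sigma^2\le\eta-\rho\|W\|$, and put $\gamma=\alpha\sigma^2/\eta\le1/2$.

A *linear-cost instance* has identical agents with
$$x_i=(u,v,\ell,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R,\qquad A_ix_i=\sigma v,\qquad d_i=0 .$$
Its cost $f_i$ is linear, and its set $X_i$ is compact and convex, with an interior point at which $v=0$. Such an instance satisfies Assumptions 1 and 2 and condition (3), with $l_f=1/(2\alpha)$. We always start from $h^0=0$. The agents then remain identical, and $\lambda^k=0$.

### 5.1 Realizing a Prescribed Trajectory

Let $u_k,\zeta_k\in\mathbb R^m$ tend to zero, and let $u_0=\zeta_0=v_0=0$. For $k\ge1$ define
$$v_k=\Delta\zeta_k/\gamma,\qquad w_k=(u_k,v_k),\qquad g_k=\big(-\Delta u_k,\ -\zeta_k-(1-\gamma)\Delta v_k\big).\tag{14}$$
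The next lemma realizes $w_k$ as part of a trajectory whenever the $g_k$ are nearly subgradients of a convex function at the points $w_k$. A slowly moving coordinate $\ell$ absorbs the defect. For $\delta\in(0,1]$, put
$$\Gamma_{kj}=\min(k,j)^{-1-\delta}\Big(\frac{j-k}{j+k}\Big)^2 .$$

**Lemma 6.** Suppose that there are numbers $\phi_k$ such that, for all $k,j\ge1$,
$$|\phi_k|\le Ck^{-1-\delta},\qquad|\phi_{k+1}-\phi_k|\le Ck^{-(3+\delta)/2},\tag{15}$$
$$\phi_j-\phi_k-\langle g_k,w_j-w_k\rangle\ge-C\Gamma_{kj}.\tag{16}$$
Then there is a linear-cost instance on which (2) has $(u,v)$-components $w_k$. On this instance,
$$\sum_i(A_ix_i^k-d_i)=n\sigma v_k,\qquad E_k\ge c\big(\|v_k\|^2+\|\Delta u_{k+1}\|^2+k^{-2-\delta}\big).\tag{17}$$

**Proof.** For $L>0$, set
$$\ell_k=L(k+1)^{-\delta/2},\qquad\pi_k=\ell_{k-1}-\ell_k,\qquad\psi_k=\sum_{i>k}\tfrac12(\pi_{i-1}+\pi_i)\pi_i .$$
Since $\pi_k$ is positive and decreasing,
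$$\psi_j-\psi_k-\pi_k(\ell_j-\ell_k)=\sum_{\min(k,j)<i\le\max(k,j)}\Big|\frac{\pi_{i-1}+\pi_i}2-\pi_k\Big|\pi_i .$$
Let $k_0=\min(k,j)$, and keep the first $\min(|j-k|,k_0)$ terms. For these terms, $\pi_i\ge cLk_0^{-1-\delta/2}$ and $\pi_{i-1}-\pi_i\ge cLk_0^{-2-\delta/2}$. The sum is therefore at least $cL^2\Gamma_{kj}$, with $c$ independent of $L$.

Fix $L$ so large that $\varphi_k=\phi_k+\psi_k$ satisfies
$$\varphi_j-\varphi_k-\langle g_k,w_j-w_k\rangle-\pi_k(\ell_j-\ell_k)\ge\Gamma_{kj}.\tag{18}$$
The sequence $\varphi_k$ also satisfies (15). Set $\varphi_0=\varphi_1$. Then
$$|\Delta\varphi_k|\,|\varphi_j-\varphi_k|\le C\Gamma_{kj}.\tag{19}$$
Indeed, the left side is at most $C|j-k|k_0^{-3-\delta}$ if $\max(k,j)\le2k_0$, and at most $Ck_0^{-1-\delta}$ otherwise.

For $M>0$, define
$$t_k=\varphi_k/M,\qquad\mathbf x_k=(w_k,\ell_k,t_k),\qquad\mathbf n_k=(g_k,\pi_k,-M-\Delta t_k).$$
By (18) and (19), for large $M$,
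$$\langle\mathbf n_k,\mathbf x_j-\mathbf x_k\rangle\le-\Gamma_{kj}+CM^{-2}\Gamma_{kj}\le0,\qquad k,j\ge1 .$$
Let $X_i$ be the intersection of a large closed ball with all the half-spaces $\langle\mathbf n_k,\mathbf x-\mathbf x_k\rangle\le0$. Then $\mathcal P_{X_i}(\mathbf x_k+\mathbf n_k)=\mathbf x_k$ for $k\ge1$.

The vectors $\mathbf n_k$ and $\mathbf x_k$ are bounded, and the last entry of $\mathbf n_k$ is at most $-M/2$. So for large $t$, a neighborhood of $(0,0,0,t)$ lies in all the half-spaces. We take the ball large enough to contain this neighborhood.

Let $f_i=Mt/\alpha$, and define $y_i^k$ by $\alpha\sigma y_i^k=\zeta_k+\gamma v_k$. By (14), the $y$-update in (2) holds, and
$$\mathbf x_{k-1}-\alpha(\nabla f_i+A_i^{\rm T}y_i^{k-1})=\mathbf x_k+\mathbf n_k .$$
Thus $x_i^k=\mathbf x_k$ is a trajectory of (2). A translation in $(\ell,t)$ makes $h^0=0$.

Finally, $x^k=\mathcal P_X(x^k+\alpha\nu)$ for every $\nu\in N_X(x^k)$. Nonexpansiveness of the projection gives
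$$\|\Delta x^{k+1}\|\le\alpha\|\nabla f(x^k)+A^{\rm T}y^k+\nu\|,$$
and (17) follows. ∎

**Remark.** The original DGA produces the same $x^k$ and the same $E_k$ if $\|A_ix_i\|^2/(2\eta)$ is added to each cost. Its multipliers are then given by $\alpha\sigma y_i^k=\zeta_k$, and the parameter conditions of [1, Theorem 3] hold. The examples below therefore also give convergent but slow trajectories of DGA itself.

Our trajectories are sums of *bursts*. A burst is specified by one of the $m$ coordinates, a frequency $0<\omega\le\sqrt\gamma/10$, and a finitely supported real sequence $\xi_k$. In that coordinate, set
$$u_k=\frac{\Delta\xi_k}\omega,\qquad\zeta_k=\frac{\gamma\theta}\omega\xi_k,\qquad\theta=\frac\omega{\sqrt{\gamma-(1-\gamma)\omega^2}} .$$
Then $v_k=\theta u_k$ and $\omega\le\theta\le C\omega$. The number $\mu=1+(1-\gamma)\theta^2$ lies in $[1,2]$ and satisfies $\gamma\theta^2=\mu\omega^2$. Hence a single burst satisfies
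$$\langle g_k,w_j-w_k\rangle=\mu F_k(u_j-u_k),\qquad F_k:=-\Delta u_k-\omega\xi_k .\tag{20}$$

### 5.2 One Coupled Constraint

**Theorem 7.** For every positive sequence $\varepsilon_k\to0$, there is a linear-cost instance with $m=1$ and $p=4$ on which (2) satisfies
$$\limsup_{k\to\infty}\frac k{\varepsilon_k}\Big\|\sum_i(A_ix_i^k-d_i)\Big\|^2=\infty .$$

**Proof.** We construct bursts $\nu=1,2,\dots$ in turn. Given an integer starting time $S\ge2$, put $r=S^{-4}$. Choose $\omega\le\sqrt\gamma/100$ so small that $\omega^{-2}>4S$ and $\varepsilon_k\le r^2/\nu$ for all $k\ge\omega^{-2}/2$. Let
$$Z_k=r(1-\mathrm i\omega)^{-(k-S)} .$$
Choose an integer $U\ge\omega^{-2}$ with $|Z_U|\le\omega U^{-4}$. Set $\xi_k=\operatorname{Im}Z_k$ for $S<k\le U$, and $\xi_k=0$ otherwise. The next burst has starting time $U+3$.

For $S<k\le U$ we have $u_k=\operatorname{Re}Z_k$. Also, $F_k$ vanishes except at $k=S+1$, $U+1$ and $U+2$, where $|F_k|\le Ck^{-4}$. Within the burst, $\|w_k\|+\|g_k\|\le Cr$.

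Now sum the bursts. By (20), the burst containing $k$ contributes at most $Ck^{-4}$ to $|\langle g_k,w_j-w_k\rangle|$. If $j$ belongs to another burst, there is one further term. It is at most a constant times the amplitude $r$ of the later burst, and hence at most $C\min(k,j)^{-4}$. With $\delta=1$, we have $\Gamma_{kj}\ge\min(k,j)^{-4}/9$ for $j\ne k$. So Lemma 6 applies with $\phi_k=0$.

On $[\omega^{-2}/2,\omega^{-2}]$, the point $Z_k$ has modulus at least $r/2$ and makes a full turn in steps of angle $\arctan\omega$. Some $k$ in this range therefore has $|u_k|\ge r/4$. For this $k$, we get $kv_k^2/\varepsilon_k\ge\nu/32$. The result follows from (17). ∎

### 5.3 Several Coupled Constraints

To keep the error large at every iteration, we use the $m$ coordinates in rotation. Each burst is damped, so that its coordinate can be reused early.

**Lemma 8.** Let $0<\omega\le1/10$, and let $\kappa,r>0$ satisfy $\kappa r\le\omega/2$. Define $Z_k=\hat u_k+\mathrm i\hat\xi_k$ by $Z_0=r$ and
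$$Z_{k-1}=(1-\mathrm i\omega)Z_k+\kappa|\hat u_k|\hat u_k .\tag{21}$$
Then, for $k\ge1$,
$$|\Delta Z_k|\le2\omega|Z_k|,\qquad|Z_k|\le re^{-\omega^2k/10},\qquad|Z_k|\le\frac{310}{\kappa k}.$$
For $k\le\omega^{-2}$, we also have $1/|Z_k|\le e(1/r+\kappa k)$.

**Proof.** Equation (21) is equivalent to $\Delta\hat\xi_k=\omega\hat u_k$ together with
$$(1+\omega^2+\kappa|\hat u_k|)\hat u_k=\hat u_{k-1}-\omega\hat\xi_{k-1}.$$
It therefore has a unique solution, which is nonzero. Write $Z_{k-1}/Z_k=1-\mathrm i\omega+\epsilon_k$. Then
$$\operatorname{Re}\epsilon_k=\kappa|\hat u_k|^3/|Z_k|^2\ge0,\qquad|\epsilon_k|\le\kappa|Z_k| .$$
So $|Z_k|$ is nonincreasing, $|\epsilon_k|\le\omega/2$, and $|Z_{k-1}/Z_k|^2\ge1+\omega^2/4$. This proves the first two bounds.

Next, $|Z_{k-1}/Z_k|\le1+\omega^2+\kappa|Z_k|$ implies
$$1/|Z_k|\le(1+\omega^2)/|Z_{k-1}|+\kappa .$$
Iterating this inequality proves the last bound.

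The argument of $Z_k$ increases at each step by an amount in $[\omega/3,3\omega/2]$. Among any $\lceil30/\omega\rceil$ consecutive steps, at least $1/\omega$ therefore have $|\hat u_k|\ge|Z_k|/2$. At these steps, $|Z_{k-1}/Z_k|\ge1+\kappa|Z_k|/8$, so $1/|Z_k|$ increases by at least $\kappa/10$. Hence
$$\frac1{|Z_k|}\ge\frac1r+\frac\kappa{10\omega}\Big(\frac{\omega k}{31}-1\Big)\ge\frac{\kappa k}{310}.\qquad∎$$

**Theorem 9.** Let $b>\beta_m$ if $m\ge4$, and let $b>2^{m/(2m-1)}$ if $m\le3$. There is a linear-cost instance with $m$ coupled constraints and $p=2m+2$ on which (2) satisfies $E_k\ge k^{-b}$ for all large $k$.

**Proof.** The range of $b$ is open, so it suffices to prove $E_k\ge ck^{-b}$ for large $k$. For $m=1$, apply Lemma 6 to zero sequences with small $\delta$. For $m\ge2$, we may assume $b<2$. Put $a=b/2$.

*Step 1: Parameters.* There is $q\in(1,b)$ with
$$q^{m-1}(b-q)>2-b,\qquad q^{m-1}b>2.\tag{22}$$
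For $m\ge4$, take $q=(m-1)b/m$. Then
$$q^{m-1}(b-q)=q^{m-1}b/m=c_mb^m>2-\beta_m>1/2,$$
which gives both inequalities. For $m=2,3$, take $q$ slightly larger than $(2/b)^{1/(m-1)}$. At that value, the first inequality is equivalent to $b^{2m-1}>2^m$.

Fix $0<\epsilon<a-q/2$ with $q^m(a-\epsilon)>q+\epsilon$. Let $T_0$ be large, and let $T_{\nu+1}=T_\nu^q$. Burst $\nu$ uses coordinate $\nu$ modulo $m$. With $T=T_\nu$, its parameters are
$$\omega=T^{-q/2},\quad r=T^{q/2-a},\quad\kappa=\omega T^{-q(1-a)},\quad S=\lfloor T^{a-\epsilon}\rfloor,\quad U=\lceil T^{q+\epsilon}\rceil .$$
Compare exponents, using (22). For small $\delta>0$ and large $T_0$, every burst satisfies
$$\kappa r\le1/S\le\omega/2,\qquad r\le U^{-\delta},\qquad\omega r\le\min\{S^{-1-\delta},U^{-(1+\delta)/2}\},\tag{23}$$
$$S_{\nu+m}\ge4U_\nu,\qquad(\omega_\nu/\kappa_\nu)\,r_{\nu+m}\le U_\nu^{-\delta}.\tag{24}$$

*Step 2: One burst.* Let $Z_k$ solve (21) for $k>S$, with $Z_S=r$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put
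$$\chi_k=\chi(k/S)\big(1-\chi(k/U)\big),\qquad\xi_k=\chi_k\hat\xi_k,$$
with $\xi_k=0$ for $k<S$. The burst is supported in $[2S,4U]$. Let $R_k=\min\{r,1/(\kappa k)\}$. Lemma 8 and $1/S\le\omega$ give
$$|\xi_k|+|u_k|\le CR_k,\qquad|\Delta u_k|\le C\omega R_k .\tag{25}$$
The discrete product rule gives
$$F_k=\chi_k\kappa|\hat u_k|\hat u_k-2(\Delta\chi_k)\hat u_{k-1}-(\Delta^2\chi_k)\hat\xi_{k-2}/\omega .\tag{26}$$
Thus $F_k=\kappa|u_k|u_k+F_k^S+F_k^U$, where $F^V$ is supported in $[2V,4V]$ for $V\in\{S,U\}$.

Put $r_S=r$ and $r_U=U^{-4}$. By the exponential bound in Lemma 8, $|Z_k|\le r_U$ for $k\ge U-3$ when $T_0$ is large. For both values of $V$,
$$\kappa r_V\le1/V\le\omega,\qquad\omega r_V\le V^{-1-\delta},\qquad\max(r,r_V)\le V^{-\delta}.$$
On $[V,8V]$, the differences of $\chi_k$ of order $i\le3$ are $O(V^{-i})$. On this interval, (26) therefore yields
$$|\Delta u_k|\le C\omega r_V,\qquad|F_k^V|\le Cr_V/V,\qquad|\Delta F_k^V|\le C\omega r_V/V .\tag{27}$$

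Define $\phi_k^V=-\sum_{i>k}F_i^V\Delta u_i$. This sequence vanishes for $k\ge4V$. It is $O(V^{-1-2\delta})$, and its increments are $O(V^{-2-2\delta})$. We claim that
$$\big|\phi_j^V-\phi_k^V-F_k^V(u_j-u_k)\big|\le CV^{-\delta}\Gamma_{kj}.\tag{28}$$
The left side is zero unless $\min(k,j)\le4V$ and $\max(k,j)\ge2V$. Two cases remain.

- If $\max(k,j)\le2\min(k,j)$, both indices lie in $[V,8V]$. The left side is the absolute value of $\sum_i(F_i^V-F_k^V)\Delta u_i$, taken over $\min(k,j)<i\le\max(k,j)$. By (27), it is at most $C(j-k)^2V^{-3-2\delta}$.
- Otherwise $\Gamma_{kj}\ge cV^{-1-\delta}$, and each of the three terms on the left is $O(V^{-1-2\delta})$.

This proves (28). Assign to the burst the numbers
$$\phi_k=\mu\big(\kappa|u_k|^3/3+\phi_k^S+\phi_k^U\big).$$
By (20), (28) and convexity of $|u|^3$, the burst satisfies (16) with constant $CS^{-\delta}$. By (23) and (25), its cubic term is at most $Cr^2/k\le Ck^{-1-\delta}$ on its support. The increments of that term are at most $C\omega r^2/k\le Ck^{-(3+\delta)/2}$.

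*Step 3: The sum of the bursts.* By (24), bursts in the same coordinate have disjoint supports, so at most $m$ bursts are active at any time. Also $\sum_\nu S_\nu^{-\delta}<\infty$. The sum of the sequences $\phi_k$ therefore satisfies (15), and the single-burst contributions to (16) sum to at least $-C\Gamma_{kj}$.

It remains to bound the cross terms, of which there is at most one per coordinate. Let $k$ belong to burst $\nu$, and let $j$ belong to a later burst in the same coordinate. Then $j\ge2k$. By (14), (24) and (25), the contributions of this coordinate to $\langle g_k,w_j\rangle$ and $\langle g_j,w_k\rangle$ have absolute value at most
$$C\omega_\nu R_k\,r_{\nu+m}\le\frac Ck\,\frac{\omega_\nu}{\kappa_\nu}\,r_{\nu+m}\le Ck^{-1-\delta}\le C\Gamma_{kj}.$$
Thus (16) holds. The sequences $u_k$ and $\zeta_k$ tend to zero, so Lemma 6 provides the instance.

*Step 4: The error.* Let $T_\nu\le k\le T_{\nu+1}$. In the coordinate of burst $\nu$, we have $u_k=\hat u_k$ and $u_{k+1}=\hat u_{k+1}$. By (21),
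$$\omega|\hat\xi_{k+1}|\le|\Delta u_{k+1}|+\omega|u_{k+1}|/2 .$$
Hence $\omega|Z_{k+1}|\le C(|v_k|+|\Delta u_{k+1}|)$. Since $k+1-S\le\omega^{-2}$, Lemma 8 gives
$$\frac1{\omega|Z_{k+1}|}\le e\big(T_\nu^a+kT_{\nu+1}^{-(1-a)}\big)\le2ek^a .$$
By (17), $E_k\ge ck^{-2a}=ck^{-b}$. ∎

## 6 Conclusions

For extrapolated DGA on a fixed problem, $o(1/k)$ is the best bound on the squared KKT error that holds at all iterations, even with one coupled constraint. A strictly better power holds along a subsequence. For $m\ge4$, Theorems 5 and 9 identify the limiting exponent as the root $\beta_m$ of (6), on every connected network. As $m\to\infty$, it decreases to the value $1$ found in infinite dimensions in [9].

We have not settled the endpoint $b=\beta_m$. For $m=1,2,3$, we have shown only that the exponent lies in $[3/2,2]$, $[3/2,2^{2/3}]$ and $[3/2,2^{3/5}]$, respectively.
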